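# JAGUAR Memory Is Momentum: A Short Convergence Proof for Black Box Conditional Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorems for the zeroth-order Frank-Wolfe method with the JAGUAR gradient approximation. It covers the non-stochastic case and the stochastic case with one-point or two-point feedback. The memory and the momentum of this method are moving averages of the same sequence, so a single induction controls both, and the non-stochastic algorithm is a special case of the stochastic one. The assumptions and step sizes are the original ones. The constants are explicit, and the gradient-noise term improves from $d\sigma_\nabla$ to $\sqrt d\,\sigma_\nabla$.

**Keywords** Zeroth-order optimization · Conditional gradient · Momentum · Variance reduction

## 1 Introduction

The JAGUAR approximation lets the Frank-Wolfe (FW) method run in $\mathbb R^d$ on two noisy function values per iteration. Bogdanov and Beznosikov [1, Theorems 3 and 4] proved that, up to the bias of the finite differences, the method converges at rate $d/N$ on deterministic convex problems and at rate $N^{-1/3}$ on stochastic ones. These results are Theorems 2 and 6 of the extended version [2].

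The stochastic method maintains a memory $h^k$, a debiased estimate $\rho^k$ and a momentum $g^k$. The original proof derives a separate second-moment inequality for each. It then applies a general lemma on recurrences three times, and treats the deterministic theorem separately. Our proof starts by placing two updates side by side:

$$g^{k+1}=(1-\eta_k)g^k+\eta_k\rho^k,\qquad h^{k+1}=\Big(1-\frac1d\Big)h^k+\frac1d\,\rho^k .$$

The memory is the momentum with weight $1/d$. We therefore prove one error bound simultaneously for a family of weights that includes $1/d$. The induction step needs the variance of $\rho^k$, and the induction hypothesis at weight $1/d$ already supplies it.

As a result, there is no lemma for $h^k$, no lemma for $\rho^k$, and no separate deterministic analysis. Young's inequality and the lemma on recurrences are not needed either. The whole proof is in Appendices A–C: a Taylor expansion, one use of Pythagoras' theorem, and the usual FW step.

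## 2 Related work

**Earlier proofs.** Besides [1, 2], the closest analyses are those of Nazykov et al. [3] and Nandhan et al. [4]. The first includes JAGUAR with exact partial derivatives, and the second also includes a zeroth-order version. Both use two coupled second-moment recursions and a tuned Lyapunov function. Their general theorems have constant recursion coefficients and leave a noise floor, so as stated they do not give the stochastic theorem of [1].

**Momentum in FW.** The schedule $\eta_k\asymp k^{-2/3}$ and the rate $N^{-1/3}$ come from Mokhtari et al. [5]. Sahu et al. [6] gave a zeroth-order version. The inexact FW inequality that we rederive in Appendix C is [5, Lemma 2]. Separating drift from noise by the triangle inequality is familiar from Cutkosky and Mehta [7].

**Memory as an average.** The identity for $h^{k+1}$ is not new. Solved for $\rho^k$, it is the relaxation that defines SEGA [8]. Condat et al. [9] use a related rescaling to unify error feedback and variance reduction. Chayti et al. [10] explicitly write a zeroth-order memory as a moving average of estimates centred on that memory, for unconstrained problems. Our contribution is to use the identity to close one induction for both averages.

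## 3 Main results

We minimize $f$ over $Q\subset\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. The smoothing parameter, called $\gamma$ in [1], is denoted by $\tau$.

### 3.1 JAGUAR gradient approximation. Non-stochastic case

The oracle returns $f_\delta(x)=f(x)+\delta(x)$. Let $G(x)$ be the vector with coordinates $\big(f_\delta(x+\tau e_i)-f_\delta(x-\tau e_i)\big)/(2\tau)$, and start from $h^0=G(x^0)$. At step $k$, draw an independent uniform index $i_k\in\{1,\dots,d\}$, put $P_k=e_{i_k}e_{i_k}^{\top}$ and $G^k=G(x^k)$, and set

$$h^{k+1}=h^k+P_k(G^k-h^k). \tag{1}$$

Only coordinate $i_k$ of $G^k$ is actually computed. The gradient estimate is $h^{k+1}$.

### 3.2 JAGUAR gradient approximation. Stochastic case

Now $f(x)=\mathbb Ef(x,\xi)$ and, as in [1], $\nabla f(x)=\mathbb E\nabla f(x,\xi)$. The oracle returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x,\xi)$, and $G(x)$ becomes the random vector with coordinates

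$$G_i(x)=\frac{f_\delta(x+\tau e_i,\xi_i^+)-f_\delta(x-\tau e_i,\xi_i^-)}{2\tau}.$$

The samples $\xi_i^+,\xi_i^-$ are independent under one-point feedback and equal under two-point feedback. The initial vector $h^0=g^0=G(x^0)$ and each $G^k=G(x^k)$ use fresh samples, independent of the indices. Together with (1), the method computes

$$\rho^k=h^k+dP_k(G^k-h^k),\qquad g^{k+1}=(1-\eta_k)g^k+\eta_k\rho^k . \tag{2}$$

The gradient estimate is $g^{k+1}$. This is the recursion analysed in [1, proof of Lemma 5] and stated in [2, Algorithm 5]. (The pseudocode in [1] overwrites $h$ before forming $\rho$. Appendix D covers that reading too.)

By (1) and (2), $h^{k+1}=(1-1/d)h^k+\rho^k/d$. Hence

$$\eta_k\equiv 1/d\quad\Longrightarrow\quad g^k=h^k\ \text{ for all }k. \tag{3}$$

**Assumption 1** (Smoothness). *Each $\nabla f(\cdot,\xi)$ is $L(\xi)$-Lipschitz, and $\mathbb EL(\xi)^2=L^2$. In particular, $\nabla f$ is $L$-Lipschitz.*

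**Assumption 2** (Oracle noise). $\mathbb E\,\delta(x,\xi)^2\le\Delta^2$.

These two assumptions are understood to hold on $Q$ and on the query segments $[x-\tau e_i,x+\tau e_i]$, $x\in Q$, which is where [1] also applies them.

**Assumption 3** (Variances). *For $x\in Q$, $\|\nabla f(x,\xi)-\nabla f(x)\|_{L^2}\le\sigma_\nabla$. Under one-point feedback, also $\|f(x,\xi)-f(x)\|_{L^2}\le\sigma_f$. Under two-point feedback the second condition is dropped and we put $\sigma_f=0$.*

By (3), Section 3.1 is the case $\eta_k\equiv1/d$, $\sigma_\nabla=\sigma_f=0$. The oracle enters the analysis through two numbers:

$$B:=\sqrt d\Big(\frac{L\tau}{2}+\frac{\Delta}{\tau}\Big),\qquad \sigma:=\sigma_\nabla+\frac{\sqrt d\,\sigma_f}{\tau}.$$

**Lemma 1.** *Under Assumptions 1–3, for fixed $x\in Q$ the error $w=G(x)-\nabla f(x)$ satisfies $\|\mathbb Ew\|\le B$ and $\|w\|_{L^2}\le\sigma+B$.*

The proof is in Appendix A. Both step size rules of [1] belong to the family

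$$\gamma_k=\frac4{k+k_0},\qquad \eta_k=\frac1d\Big(\frac{\gamma_k}{\gamma_0}\Big)^{\alpha},\qquad k_0\ge8d,\quad 0\le\alpha\le1. \tag{4}$$

The error of an average with weight $\eta$ consists of lag, noise and bias, which we collect in

$$R_k(\eta):=\frac{LD\gamma_k}{\eta}+\sqrt{d\eta}\,\sigma+B,\qquad R_k:=R_k(\eta_k).$$

**Theorem 1** (Tracking error of JAGUAR). *Let Assumptions 1–3 and (4) hold. Let $x^0\in Q$ be fixed, let each $x^k\in Q$ be determined by the draws made before step $k$, and suppose $\|x^{k+1}-x^k\|\le\gamma_kD$ for a constant $D$. Then, for all $k\ge0$,*

$$\|g^{k}-\nabla f(x^k)\|_{L^2}\le9R_k\qquad\text{and}\qquad\|g^{k+1}-\nabla f(x^k)\|_{L^2}\le9R_k .$$

The proof is in Appendix B.

### 3.3 Frank-Wolfe via JAGUAR

**Assumption 4** (Convexity and domain). *The set $Q$ is convex and compact with diameter at most $D$, and $f$ is convex on $Q$.*

**Algorithm 1** (FW via JAGUAR). Take $x^0\in Q$ and $h^0=g^0=G(x^0)$. For $k=0,1,\dots$, perform (1) and (2), and then set

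$$s^k\in\arg\min_{s\in Q}\langle g^{k+1},s\rangle,\qquad x^{k+1}=x^k+\gamma_k(s^k-x^k).$$

Let $x^*$ minimize $f$ on $Q$, and write $F_k:=\mathbb E[f(x^k)-f(x^*)]$.

**Theorem 2** (Convergence of FW via JAGUAR). *Under Assumptions 1–4, Algorithm 1 with steps (4) satisfies, for all $N\ge0$,*

$$F_N\le\frac{k_0F_0}{N+k_0}+13DR_N .$$

The two main theorems of [1] correspond to two choices of $(k_0,\alpha)$.

**Corollary 1** (Non-stochastic case; Theorem 3 of [1]). *In the setting of Section 3.1, FW with the estimate $h^{k+1}$ and $\gamma_k=4/(k+8d)$ satisfies*

$$F_N\le\frac{d\,(52LD^2+8F_0)}{N+8d}+\frac{13}{2}\sqrt d\,LD\tau+\frac{13\sqrt d\,\Delta D}{\tau}.$$

**Corollary 2** (Stochastic case; Theorem 4 of [1]). *With $\gamma_k=4/(k+8d^{3/2})$ and $\eta_k=4/(k+8d^{3/2})^{2/3}$,*

$$F_N\le\frac{13LD^2+26\,d\sigma_fD/\tau+26\sqrt d\,\sigma_\nabla D+2\sqrt d\,F_0}{(N+8d^{3/2})^{1/3}}+\frac{13}{2}\sqrt d\,LD\tau+\frac{13\sqrt d\,\Delta D}{\tau},$$

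*where $\sigma_f=0$ under two-point feedback.*

Appendix C proves the theorem and both corollaries. Corollary 2 is slightly stronger than the original, which has $d\sigma_\nabla D$ in place of $\sqrt d\,\sigma_\nabla D$.

The complexity bounds of [1] follow directly. If $\tau=\varepsilon/(26\sqrt d\,LD)$ and $\Delta\le\varepsilon^2/(1352\,dLD^2)$, the last two terms in each corollary total at most $\varepsilon/2$. Then $F_N\le\varepsilon$ after, respectively,

$$\mathcal O\Big(\frac{d(LD^2+F_0)}{\varepsilon}\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{(LD^2+\sqrt d\,\sigma_\nabla D+\sqrt d\,F_0)^3}{\varepsilon^3}+\frac{d^{9/2}\sigma_f^3L^3D^6}{\varepsilon^6}\Big)$$

iterations.

# Appendix

## A Auxiliary facts

### A.1 Two properties of $R_k$

For $0<\eta\le1/d$, comparing term by term gives

$$\sqrt{d\eta}\;R_k(1/d)\le R_k(\eta). \tag{5}$$

By (4), $2\gamma_k\le\gamma_k/(d\gamma_0)\le\eta_k\le1/d$. Also, $R_k$ is a nonnegative combination of $\gamma_k^{1-\alpha}$, $\gamma_k^{\alpha/2}$ and $1$, none of which decays faster than $\gamma_k$. Therefore

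$$R_{k+1}\ge\frac{\gamma_{k+1}}{\gamma_k}R_k,\qquad\text{where}\qquad\frac{\gamma_{k+1}}{\gamma_k}\ge1-\frac{\gamma_k}4\ge1-\frac{\eta_k}8. \tag{6}$$

### A.2 Proof of Lemma 1

Expand both function values in $G_i(x)$ to first order at $x$. Then $w_i=\zeta_i+\nu_i+r_i$, where

$$\zeta_i=\frac{\partial_if(x,\xi_i^+)+\partial_if(x,\xi_i^-)}2-\partial_if(x),\qquad \nu_i=\frac{f(x,\xi_i^+)-f(x,\xi_i^-)}{2\tau}.$$

Here $2\tau r_i$ consists of two values of $\delta$ and two Taylor remainders of size at most $L(\xi_i^\pm)\tau^2/2$, so $\|r\|_{L^2}\le B$. The vectors $\zeta$ and $\nu$ have mean zero, with $\|\zeta\|_{L^2}\le\sigma_\nabla$ and $\|\nu\|_{L^2}\le\sqrt d\,\sigma_f/\tau$. (Under two-point feedback, $\nu=0$.) Both claims follow. $\square$

## B Proof of the convergence rate of JAGUAR

*Proof of Theorem 1.* Keep the sequences $x^k,h^k,\rho^k$ fixed, and form the average $g^k$ in (2) for every $\alpha\in[0,1]$. By (3), the average with $\alpha=0$ is $h^k$. We prove

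$$\|g^k-\nabla f(x^k)\|_{L^2}\le9R_k$$

by induction on $k$, for all $\alpha$ at once. For $k=0$ it follows from Lemma 1, since $\eta_0=1/d$.

Assume it holds at step $k$. Fix $\alpha$ and write $\eta=\eta_k$, $R=R_k$ and

$$v=g^k-\nabla f(x^k),\qquad u=h^k-\nabla f(x^k),\qquad w=G^k-\nabla f(x^k).$$

Let $b$ be the conditional mean of $w$ given the past, that is, the draws made before step $k$. Lemma 1 gives $\|b\|\le B\le R$ and $\|w\|_{L^2}\le R_k(1/d)$. The hypothesis at $\alpha$ gives $\|v\|_{L^2}\le9R$, and the hypothesis at $0$ gives $\|u\|_{L^2}\le9R_k(1/d)$. By (5),

$$d\eta\,\|w\|_{L^2}^2\le R^2,\qquad d\eta\,\|w-u\|_{L^2}^2\le100R^2. \tag{7}$$

The update (2) can be written as

$$g^{k+1}-\nabla f(x^k)=\big[(1-\eta)v+\eta b\big]+\eta(w-b)+\eta(dP_k-I)(w-u).$$

The first summand is determined by the past. The second is determined by the past and $G^k$, and has mean zero given the past. The third has mean zero given the past and $G^k$. So the three are orthogonal in $L^2$.

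For fixed $z$ we have $\mathbb E\|(dP_k-I)z\|^2=(d-1)\|z\|^2$. Moreover, $\|w-b\|_{L^2}\le\|w\|_{L^2}$, and $d-1\le(1-\eta)d$ because $\eta\le1/d$. Pythagoras' theorem and (7) now give

$$\begin{aligned}
\|g^{k+1}-\nabla f(x^k)\|_{L^2}^2&=\|(1-\eta)v+\eta b\|_{L^2}^2+\eta^2\|w-b\|_{L^2}^2+\eta^2(d-1)\|w-u\|_{L^2}^2\\
&\le\big[(9-8\eta)^2+\eta+100\eta(1-\eta)\big]R^2\\
&=(81-43\eta-36\eta^2)R^2\;\le\;\big(9-\tfrac73\eta\big)^2R^2 .
\end{aligned}$$

This contains the second bound of the theorem. Moving from $x^k$ to $x^{k+1}$ changes the gradient by at most $LD\gamma_k\le\eta R$. Hence, by (6),

$$\|g^{k+1}-\nabla f(x^{k+1})\|_{L^2}\le\big(9-\tfrac43\eta\big)R\le9\big(1-\tfrac\eta8\big)R\le9R_{k+1}.\qquad\square$$

## C Proof of the convergence rate of FW via JAGUAR

*Proof of Theorem 2.* The iterates stay in $Q$ and satisfy $\|x^{k+1}-x^k\|\le\gamma_kD$, so Theorem 1 applies. Convexity and $\langle g^{k+1},s^k-x^*\rangle\le0$ give

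$$\langle\nabla f(x^k),s^k-x^k\rangle\le f(x^*)-f(x^k)+D\|g^{k+1}-\nabla f(x^k)\|.$$

Insert this into the smoothness bound $f(x^{k+1})\le f(x^k)+\gamma_k\langle\nabla f(x^k),s^k-x^k\rangle+LD^2\gamma_k^2/2$ and take expectations. By Theorem 1 and $LD\gamma_k\le R_k$,

$$F_{k+1}\le(1-\gamma_k)F_k+\tfrac{19}2\gamma_kDR_k .$$

Let $M_k=(\gamma_k/\gamma_0)F_0+13DR_k$ be the claimed bound. Then $F_0\le M_0$ and $\frac{19}2DR_k\le\frac34M_k$. If $F_k\le M_k$, it follows by (6) that

$$F_{k+1}\le(1-\gamma_k/4)M_k\le M_{k+1}.\qquad\square$$

*Proof of Corollary 1.* Take $k_0=8d$, $\alpha=0$ and $\sigma=0$. Then $g^k=h^k$ by (3), and $R_N=4dLD/(N+8d)+B$. $\square$

*Proof of Corollary 2.* Take $k_0=8d^{3/2}$ and $\alpha=2/3$, so that (4) gives $\eta_k=4/(k+k_0)^{2/3}$. With $t=N+k_0$,

$$R_N=\frac{LD+2\sqrt d\,\sigma}{t^{1/3}}+B,\qquad \frac{k_0}{t}\le\Big(\frac{k_0}t\Big)^{1/3}=\frac{2\sqrt d}{t^{1/3}}.$$

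Substitute these into Theorem 2. $\square$

## D The other order of updates

Nothing above depends on this appendix. If $h$ is overwritten before $\rho$ is formed, as printed in [1, Algorithm 2], then $\rho$ equals the new $h$. The FW step then uses

$$\bar g^{k+1}=(1-\eta_k)\bar g^k+\eta_kh^{k+1},\qquad\bar g^0=h^0.$$

We show that Theorem 2 still holds, with $45$ in place of $13$.

Define $g^k$ by (2) along the resulting iterates, so that Theorem 1 applies to it. Put $u^k=h^k-\nabla f(x^k)$ and $q^k=g^k-\bar g^k-(d-1)\eta_ku^k$. Since $\rho^k$ in (2) satisfies $\rho^k-h^{k+1}=(d-1)(h^{k+1}-h^k)$,

$$q^{k+1}=(1-\eta_k)q^k+(d-1)\Big[-\eta_k^2u^k+(\eta_k-\eta_{k+1})u^{k+1}+\eta_k\big(\nabla f(x^{k+1})-\nabla f(x^k)\big)\Big].$$

Theorem 1 and (5) give $d\eta_k\|u^k\|_{L^2}\le9R_k$. From (4) we get $0\le\eta_k-\eta_{k+1}\le\eta_k\eta_{k+1}/8$, $R_{k+1}\le R_k$ and $dLD\gamma_k\le R_k$. Thus $\|q^0\|_{L^2}\le9R_0$ and

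$$\|q^{k+1}\|_{L^2}\le(1-\eta_k)\|q^k\|_{L^2}+12\eta_kR_k .$$

By (6) and induction, $\|q^k\|_{L^2}\le14R_k$. Hence $\|\bar g^k-\nabla f(x^k)\|_{L^2}\le(9+14+9)R_k$ for all $k$, and so $\|\bar g^{k+1}-\nabla f(x^k)\|_{L^2}\le33R_k$. The proof of Theorem 2 now applies, because $33+\frac12\le\frac34\cdot45$. $\square$
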